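# The Price of an Unknown Symmetric Error for Boundary Estimation in Laguerre Models of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=\tau+Z+\varepsilon$, where $Z\ge 0$ and $\varepsilon$ is an independent symmetric error. Florens, Simar and Van Keilegom (2020) estimate the boundary $\tau$ by modelling the density of $Z$ as $e^{-z}$ times the square of a polynomial of degree at most $m$. We study the best accuracy attainable in this model. The order $m$ is fixed, $\tau$ and the error variance are bounded, and the errors allowed include all those near a smooth reference law such as the normal. If the error is known to have the reference law, the minimax rate is $n^{-1/(4m+2)}$. If its law is unknown, the rate lies between $n^{-1/(2K_m)}$ and $n^{-1/(8m+2)}$, where $K_m\ge\max(3m,4m-7)$. For mixtures of such densities it is exactly $n^{-1/(8m+2)}$. Not knowing the error thus costs a power of $n$ for every $m\ge2$, and for large $m$ it roughly squares the sample size required. The rate $n^{-1/2}$ returns when the density at the boundary is bounded away from zero. We also show that $\tau$ is always identified, whereas for $m\ge2$ the density of $Z$ and the error variance need not be.

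**Key Words:** Characteristic function; frontier estimation; Laguerre polynomials; minimax lower bound; odd cumulants; singular model.

## 1 Introduction

This paper asks how much accuracy is lost, in estimating a boundary from noisy data, when knowledge of the error law is replaced by symmetry. We observe an i.i.d. sample of $Y=\tau+Z+\varepsilon$, where $Z\ge0$ and $\varepsilon$ are independent. In stochastic frontier analysis $\tau$ is the minimal cost and $Z$ is the inefficiency. When $Z$ is nonparametric and $\varepsilon$ is normal, logarithmic rates were obtained by Goldenshluger and Tsybakov (2004) for known variance and by Kneip et al. (2015) for unknown variance. Errors that are only symmetric were treated by Hunter et al. (2007) and Butucea and Vandekerkhove (2014) for discrete signals, and by Delaigle and Hall (2016) for density estimation.

Florens, Simar and Van Keilegom (2020), hereafter FSVK, combine a symmetric error with a finite-dimensional Laguerre family for $Z$. They assume that the odd cumulants identify the family. For a fixed penalty, their estimator is root-$n$ asymptotically normal around a penalized target. As the penalty vanishes they obtain convergence to $\tau$ along a subsequence, with no rate. Since the family is parametric, one might expect a finer analysis to give a uniform root-$n$ rate for $\tau$ itself.

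We show that no estimator achieves this for $m\ge1$. With a known smooth error, accuracy $\delta$ at order $m$ requires of the order of $\delta^{-(4m+2)}$ observations. With an unknown symmetric error of bounded variance, $\delta^{-(8m+2)}$ observations suffice and $\delta^{-(8m-14)}$ are necessary, up to constants. For mixtures of Laguerre densities the exponent $8m+2$ is exact. The lower bounds hold even if the error density is known to within a factor $1\pm\eta$ of a given normal density, for any fixed $\eta>0$. We are not aware of earlier minimax bounds for this model. For the unmixed family we do not determine the exact exponent: the two exponents differ by at most 16, whatever the order.

Slow rates caused by singular information are familiar in frontier models from Lee (1993). The closest results in spirit concern finite mixtures with a known kernel. Heinrich and Kahn (2018) obtain the minimax rate by letting both hypotheses approach a singular point while matching moments. Ho and Nguyen (2016) relate such rates to the real solutions of polynomial systems. We use both ideas. The new ingredients are a positivity argument, which limits how many odd cumulants can be matched, and a construction of pairs of squared polynomials that nearly reaches this limit.

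Section 2 treats identifiability. Section 3 gives the estimator and the rates, and Section 4 describes the least favourable densities. Section 5 concludes. Appendix A contains the statistical proofs and Appendix B the polynomial constructions.

## 2 Identifiability of the model

Let $g$ and $h$ be the densities of $Z$ and $\varepsilon$, with $h$ symmetric about zero. We consider densities of the form
$$g(z)=P(z)e^{-z},\qquad z\ge0,$$
where $P$ is a polynomial of degree at most $2m$. The *Laguerre family* $\mathcal G_m$ consists of those for which $P=p^2$ with $p$ a real polynomial. FSVK write $p\propto v_0+\sum_{j=1}^m\lambda_jv_j$, where $v_0=1$, $v_1=z-1$, $v_2=z^2/2-2z+1,\ldots$ are the Laguerre polynomials. The set $\mathcal G_m$ is the closure of their family.

The *mixed family* $\bar{\mathcal G}_m$ consists of the densities for which $P\ge0$ on all of $\mathbb R$. Such a $P$ is a sum of two squares, so $\bar{\mathcal G}_m$ is the set of mixtures of two members of $\mathcal G_m$, and also its convex hull. Both families are compact.

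Write $\psi_g$ for the characteristic function of $g$, and put $\psi_{\tau,g}(t)=e^{it\tau}\psi_g(t)$.

**Lemma 2.1** *Let $g_1,g_2\in\bar{\mathcal G}_m$. If $\psi_{\tau_1,g_1}\overline{\psi_{\tau_2,g_2}}$ is real on an interval, then $\tau_1=\tau_2$. In particular, the law of $Y$ determines $\tau$.*

**Proof.** On the interval we have
$$e^{2it(\tau_1-\tau_2)}\psi_{g_1}(t)\psi_{g_2}(-t)=\psi_{g_1}(-t)\psi_{g_2}(t).$$
Each $\psi_{g_i}$ is a nonzero rational function. Hence the exponential is rational, which forces $\tau_1=\tau_2$. If two models give the same law of $Y$, then $\psi_{\tau_1,g_1}/\psi_{\tau_2,g_2}=\psi_{h_2}/\psi_{h_1}$ is real near zero. □

Assumption (A1) of FSVK says that the odd cumulants of order at least three determine $g$. It fails in the full Laguerre family.

**Lemma 2.2** *For $m\ge2$, two distinct members of $\mathcal G_m$ have the same odd cumulants. The law of $Y$ need not determine $g$ or $\mathrm{Var}(\varepsilon)$.*

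**Proof.** Take $\lambda=(2,1,0,\ldots,0)$ and $\lambda=(-1,-2,0,\ldots,0)$, that is,
$$g_1(z)=\frac{z^4e^{-z}}{24},\qquad g_2(z)=\frac{z^2(z-3)^2e^{-z}}{6}.$$
Then $\psi_{g_1}(t)=(1-it)^{-5}$ and $\psi_{g_2}(t)=(1-3t^2)(1-it)^{-5}$. The ratio is even, so the odd cumulants agree.

Let $h_2$ be the $N(0,3)$ density, and let $h_1(y)=y^2h_2(y)/3=h_2(y)+3h_2''(y)$. Then $h_1$ is a symmetric density and $\psi_{h_1}=(1-3t^2)\psi_{h_2}$. Therefore $g_1*h_1=g_2*h_2$, although the error variances are 9 and 3. □

## 3 Estimation of the model

In view of Lemma 2.2, we seek an estimator of $\tau$ that does not rely on recovering $g$.

### 3.1 Methodology

The difficulty depends on how flat $g$ may be at zero. Fix an integer $0\le k\le m$ and a number $0<\gamma<1$. Let $\mathcal G_{m,k}$ and $\bar{\mathcal G}_{m,k}$ be the subsets of $\mathcal G_m$ and $\bar{\mathcal G}_m$ on which
$$\max_{0\le j\le 2k}|P^{(j)}(0)|\ge\gamma. \tag{3.1}$$
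For $k=0$ this says $g(0)\ge\gamma$. For $k=m$ and small $\gamma$ it is no restriction, by compactness.

Suppose that $|\tau|\le L$ and $\mathrm{Var}(\varepsilon)\le\bar\sigma^2$. Let $\|\cdot\|$ be the norm of $L^2[0,1/\bar\sigma]$, and let $\hat\psi_Y(t)=n^{-1}\sum_je^{itY_j}$. Define $(\hat\tau,\hat g)$ as a measurable minimizer of
$$\big\|\Im\big(\hat\psi_Y\,\overline{\psi_{\tau,g}}\big)\big\|\quad\text{over }[-L,L]\times\bar{\mathcal G}_{m,k}. \tag{3.2}$$
Contrasts of this type appear in Butucea and Vandekerkhove (2014) and Delaigle and Hall (2016). No penalty is needed. The analysis rests on the following quantitative form of Lemma 2.1.

**Lemma 3.1** *There is $c>0$ such that, for all $\tau_1,\tau_2\in[-L,L]$ and $g_1,g_2\in\bar{\mathcal G}_{m,k}$,*
$$\|\psi_{\tau_1,g_1}-\psi_{\tau_2,g_2}\|\ge c|\tau_1-\tau_2|^{2k+1}, \tag{3.3}$$
$$\big\|\Im\big(\psi_{\tau_1,g_1}\overline{\psi_{\tau_2,g_2}}\big)\big\|\ge c|\tau_1-\tau_2|^{4k+1}. \tag{3.4}$$

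### 3.2 Asymptotic properties

For classes $\mathcal G$ and $\mathcal H$ of densities, define
$$R_n(\mathcal G,\mathcal H)=\inf_{\tilde\tau}\ \sup_{|\tau|\le L,\ g\in\mathcal G,\ h\in\mathcal H}E|\tilde\tau-\tau|,$$
where the infimum is over all estimators.

Conditions (C1) and (C2) are stated in Appendix A, along with the proofs. The first says that a reference density $h_0$ is smooth and has an exponential moment, as normal and logistic densities do. The second says that $\mathcal H$ has bounded variance and contains the symmetric densities whose ratio to $h_0$ is uniformly close to one. All bounds are for large $n$, with constants that may depend on $m,\gamma,L,h_0$ and $\mathcal H$.

We begin with the benchmark of a known error.

**Theorem 3.1** *Assume (C1). For $\mathcal G=\mathcal G_{m,k}$ and for $\mathcal G=\bar{\mathcal G}_{m,k}$,*
$$R_n(\mathcal G,\{h_0\})\asymp n^{-1/(4k+2)}.$$

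For the mixed family, the price of not knowing the error can be found exactly.

**Theorem 3.2** *Assume (C1) and (C2). Then*
$$R_n(\bar{\mathcal G}_{m,k},\mathcal H)\asymp n^{-1/(8k+2)},$$
*and the estimator (3.2) attains this rate.*

The Laguerre family has half as many parameters, but its exponent is almost the same. Put
$$K_k=\begin{cases}2k+1+2\lfloor k/2\rfloor,& k\le8,\\ 4k-3,& k\ge9\text{ odd},\\ 4k-7,& k\ge10\text{ even}.\end{cases}$$
Then $K_k\ge\max(3k,4k-7)$ for all $k$, and $K_k>2k+1$ for $k\ge2$.

**Theorem 3.3** *Assume (C1) and (C2). Then*
$$c\,n^{-1/(2K_k)}\le R_n(\mathcal G_{m,k},\mathcal H)\le C\,n^{-1/(8k+2)}.$$

Table 1 evaluates these results at the orders reported in the simulations of FSVK.

*Table 1: The exponent $r$ in the minimax rate $n^{-1/r}$ over the whole family ($k=m$).*

| $m$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Known error, either family | 10 | 18 | 26 | 34 | 42 |
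| Unknown error, Laguerre family | 14 to 18 | 26 to 34 | 38 to 50 | 50 to 66 | 66 to 82 |
| Unknown error, mixed family | 18 | 34 | 50 | 66 | 82 |

**Remark 3.1** The lower bounds use only densities that tend to the gamma density
$$g_k^*(z)=z^{2k}e^{-z}/(2k)!,$$
or to $g^*_{k-1}$ in Theorem 3.3 when $k\ge10$ is even. The density $g_k^*$ has coordinates $\lambda_j=\binom kj$. The bounds for the Laguerre family therefore apply to any parameter set that has the relevant point in its interior. They hold for every choice of penalty, including a data-driven one.

**Remark 3.2** For $k=0$ all three rates are $n^{-1/2}$. So a lower bound on $g(0)$ gives a uniformly root-$n$ estimator of the true boundary, without the identification and injectivity assumptions of FSVK. For $k\ge1$ the same bounds hold for the mean inefficiency $E(Z)=E(Y)-\tau$, because $E(Y)$ is estimable at rate $n^{-1/2}$.

## 4 Least favourable Laguerre densities

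Theorem 3.1 has a simple explanation. Extending the formula $y^{2k}e^{-y}$ from $[0,\infty)$ to $[-\delta,\infty)$ gives another shifted Laguerre density. This moves the boundary by $\delta$ but moves a mass of order only $\delta^{2k+1}$. When the error is unknown, it can also absorb differences between even cumulants. We now make this precise.

### 4.1 Reduction to a polynomial system

Let $k\ge1$. Consider quadruples $\omega=(P_1,P_2,a_1,a_2)$, where $a_i\in\mathbb R$ and $P_i$ is a polynomial of degree exactly $2k$ that is nonnegative on $\mathbb R$. Define
$$\mathcal A_i(x)=x^{2k+1}\int_{a_i}^\infty P_i(z)e^{-xz}dz=e^{-a_ix}\sum_{j=0}^{2k}P_i^{(j)}(a_i)x^{2k-j}. \tag{4.1}$$
The integral is for $x>0$. The last expression is entire, and is positive at $x=0$. Writing $[x^j]$ for the coefficient of $x^j$, put
$$\kappa_j(\omega,\delta)=[x^j]\log\frac{\mathcal A_2(\delta+x)}{\mathcal A_1(\delta+x)}.$$
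This is a smooth function of $(\omega,\delta)$ near $\delta=0$. For $\delta>0$ it is a multiple of the difference between the $j$-th cumulants of the two densities
$$f_i(y)\propto P_i(y/\delta)e^{-y},\qquad y\ge\delta a_i. \tag{4.2}$$

A *$K$-matching* is a family $\omega_\delta$, defined for small $\delta>0$, that converges as $\delta\to0$ to a quadruple with $a_1\ne a_2$ and satisfies
$$\kappa_j(\omega_\delta,\delta)=0\quad\text{for all odd }j<K. \tag{4.3}$$
It is a matching *by squares* if all its polynomials are squares.

**Lemma 4.1** *Assume (C1) and (C2). If a $K$-matching exists, then $R_n(\bar{\mathcal G}_{m,k},\mathcal H)\ge cn^{-1/(2K)}$. If it is by squares, the same bound holds for $\mathcal G_{m,k}$.*

### 4.2 Existence of matchings

**Lemma 4.2**

*(a) For $k\ge1$ there is a $(4k+1)$-matching.*

*(b) For $k\ge2$ there is a $(2k+1+2\lfloor k/2\rfloor)$-matching by squares.*

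*(c) For odd $k\ge9$ there is a $(4k-3)$-matching by squares.*

The proof is in Appendix B. Part (c) is the main difficulty, because it requires a real solution of a system with almost as many equations as unknowns. We obtain one by keeping three roots of each polynomial near the origin and placing the other $k-3$ close to the vertices of a large regular polygon in the complex plane.

## 5 Conclusion and further research

In the Laguerre model of fixed order, symmetry of the error identifies the boundary, though not always the other parameters. If the density at the boundary is bounded away from zero, replacing a known error by a symmetric one leaves the rate unchanged. Over the whole family it multiplies the exponent of the required sample size by a factor that tends to two with the order.

Our bounds are minimax statements, and they do not describe the rate at a fixed density. We have not tracked how the constants depend on $m$. It also remains to close the gap in Theorem 3.3. By Lemmas 3.1 and 4.1, a $(4k+1)$-matching by squares would close it, but we do not know whether one exists for any $k\ge1$.

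## References

[1] Butucea, C. and P. Vandekerkhove (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41, 227–239.

[2] Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society, Series B*, 78, 231–252.

[3] Florens, J.-P., Simar, L. and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, 115, 425–441.

[4] Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 39–49.

[5] Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

[6] Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2726–2755.

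[7] Hunter, D.R., Wang, S. and T.P. Hettmansperger (2007). Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35, 224–251.

[8] Kneip, A., Simar, L. and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

[9] Lee, L.-F. (1993). Asymptotic distribution of the maximum likelihood estimator for a stochastic frontier function model with a singular information matrix. *Econometric Theory*, 9, 413–430.

[10] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

## Appendix A: Proofs of the main results

The conditions used in Section 3 are as follows.

**(C1)** The density $h_0$ is positive, symmetric and infinitely differentiable. For each $j$ there is $C_j$ with $|h_0^{(j)}(y)|\le C_j(1+|y|)^jh_0(y)$ for all $y$. Also $\int e^{\rho|y|}h_0(y)dy<\infty$ for some $\rho>0$.

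**(C2)** Every $h\in\mathcal H$ is a symmetric density with variance at most $\bar\sigma^2$. For some $\eta>0$, the class $\mathcal H$ contains all symmetric densities with $\sup|h/h_0-1|\le\eta$.

Condition (C1) implies
$$\left|\log\frac{h_0(y+v)}{h_0(y)}\right|\le C_1|v|(2+|y|)\qquad(|v|\le1). \tag{A.1}$$

For nonnegative integrable functions let $H^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$. This is at most $\int|f-\tilde f|$ and at most $\int(f-\tilde f)^2/f$, and it does not increase under convolution with a density. We use Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2): if two admissible densities of $Y$ have boundaries $\tau_1,\tau_2$ and satisfy $nH^2\le1/4$, then $R_n\ge|\tau_1-\tau_2|/4$. The symbol $D$ denotes differentiation.

**Proof of Lemma 3.1.** We may take $\tau_2=0$ and $\tau_1=\Delta\in(0,2L]$. By Lemma 2.1 and compactness, both norms are bounded away from zero when $\Delta$ is. So it suffices to treat small $\Delta$.

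Write $g_i=P_ie^{-z}$, $N_1=\max_{[-\Delta,0]}P_1$ and $N_2=\max_{[0,\Delta]}P_2$. Rescale these intervals to unit length. Compactness of the unit sphere in the space of polynomials of degree at most $2m$ gives
$$N_i\ge c\Delta^{2k},\qquad\int_0^\Delta P_2\ge c\Delta N_2,\qquad\int_0^\Delta P_1(z-\Delta)P_2(z)dz\ge c\Delta N_1N_2. \tag{A.2}$$
The first bound uses (3.1). The last uses that a product of nonzero polynomials is nonzero, and that $P_1\ge0$ *to the left of zero*.

For (3.3), put $\mu=\int_0^\Delta g_2\ge c\Delta^{2k+1}$. Then
$$e^{-it\Delta}\psi_{g_2}(t)-\psi_{g_1}(t)=\mu+O(\mu\Delta)+\int_0^\infty e^{itz}\{g_2(z+\Delta)-g_1(z)\}dz.$$
The integral lies in the span of $(1-it)^{-j}$, $1\le j\le2m+1$. The constant function 1 is at positive distance from that span. Hence the norm is at least $c\mu$ for small $\Delta$.

For (3.4), let $q$ be the density of $\Delta+Z_1-Z_2$, where the $Z_i\sim g_i$ are independent. Let $\mathcal E$ be the space of functions $e^{-y}R(y)$ with $\deg R\le2m$, and put $\tilde g_1(z)=P_1(z)e^{-z}$ for all real $z$. For $y\ge0$,
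$$q(-y)=\int_0^\infty g_1(z)g_2(z+\Delta+y)dz,\qquad q(y)=\int_0^\infty\tilde g_1(y+z-\Delta)g_2(z)dz-J(y),$$
where
$$J(y)=\int_0^{(\Delta-y)_+}\tilde g_1(y+z-\Delta)g_2(z)dz.$$
Both integrals over $[0,\infty)$ belong to $\mathcal E$. Hence $q(y)-q(-y)=r(y)-J(y)$ for some $r\in\mathcal E$. Setting $y=0$ and using (A.2) gives
$$r(0)=J(0)\ge c\Delta N_1N_2.$$

The imaginary part in (3.4) equals $\int_0^\infty\sin(ty)\{r(y)-J(y)\}dy$. The sine transform of a nonzero member of $\mathcal E$ is analytic and not identically zero. Since $\mathcal E$ is finite-dimensional, the transform of $r$ has norm at least $c|r(0)|$. On the other hand, $J$ vanishes beyond $\Delta$ and $0\le J\le C\Delta N_1N_2$, so its transform has norm at most $C\Delta^3N_1N_2$. For small $\Delta$, the norm in (3.4) is therefore at least $c\Delta N_1N_2\ge c\Delta^{4k+1}$. □

**Proof of Theorem 3.1.** Take $\bar\sigma^2$ to be the variance of $h_0$. A symmetric density $h$ with variance at most $\bar\sigma^2$ satisfies
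$$\psi_h(t)\ge1-\bar\sigma^2t^2/2\ge1/2\qquad(0\le t\le1/\bar\sigma). \tag{A.3}$$
Put $\zeta_n=\|\hat\psi_Y-\psi_Y\|$, so that $E\zeta_n^2\le1/(\bar\sigma n)$. A minimizer $(\tilde\tau,\tilde g)$ of $\|\hat\psi_Y-\psi_{\tau,g}\psi_{h_0}\|$ satisfies $\|\psi_{\tilde\tau,\tilde g}-\psi_{\tau,g}\|\le4\zeta_n$ at the true $(\tau,g)$. The upper bound follows from (3.3) and Jensen's inequality.

For the lower bound let $f_1=g_k^*$, and let $f_2\propto y^{2k}e^{-y}$ on $[-\delta,\infty)$. These are laws of $\tau+Z$ with boundaries $0$ and $-\delta$. For small $\delta$ both come from $\mathcal G_{m,k}$, because $\gamma<1$. We have $f_2=(1-\mu)f_1+\mu b$, where $\mu\le C\delta^{2k+1}$ and $b$ is a density on $[-\delta,0]$.

Fix $\delta_0\le1$ with $3C_1\delta_0\le\rho$. For $\delta\le\delta_0$, (A.1) gives
$$b*h_0\le Ch_0e^{C_1\delta_0|y|},\qquad f_1*h_0\ge ch_0e^{-C_1\delta_0|y|}.$$
Therefore
$$H^2(f_1*h_0,f_2*h_0)\le\mu^2\int\frac{(b*h_0)^2}{f_1*h_0}\le C\delta^{4k+2}.$$
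Take $\delta$ to be a small multiple of $n^{-1/(4k+2)}$. □

**Proof of Lemma 4.1.** Let $X_i$ have the density $f_i$ in (4.2), built from $\omega_\delta$. The boundaries $\delta a_i$ differ by at least $c\delta$. The density of $X_i-\delta a_i$ is proportional to $\delta^{2k}P_i(a_i+z/\delta)e^{-z}$. It tends to $g_k^*$, so it belongs to the required class for small $\delta$. By (4.1),
$$Ee^{-sX_i}=(1+s)^{-(2k+1)}e^{-\delta a_is}B_i(\delta s),\qquad B_i(x)=e^{a_ix}\frac{\mathcal A_i(\delta+x)}{\mathcal A_i(\delta)}.$$
Each $B_i$ is a polynomial with $B_i(0)=1$, and its coefficients stay bounded as $\delta\to0$.

Let $\Phi$ be the Taylor polynomial of degree $K-1$ of $e^{(a_1-a_2)x}B_2(x)/B_1(x)$. It has bounded coefficients and $\Phi(0)=1$. By (4.3) it is even. Define
$$\rho_1(y)=(\Phi B_1)(\delta D)h_0(y-\delta a_1),\qquad\rho_2(y)=B_2(\delta D)h_0(y-\delta a_2).$$
Comparing Fourier transforms gives
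$$f_1*\Phi(\delta D)h_0=g_k^**\rho_1,\qquad f_2*h_0=g_k^**\rho_2. \tag{A.4}$$

Let $I=[-\delta^{-1/2},\delta^{-1/2}]$. We need three facts.

1. By (C1) and (A.1), the ratios of $\rho_1$, $\rho_2$ and $\Phi(\delta D)h_0$ to $h_0$ tend to one uniformly on $I$.
2. Outside $I$, these three functions and $h_0$ have $L^1$ norm $O(\delta^{2K})$, by the exponential moment.
3. On $I$ we have $|\rho_1-\rho_2|\le C\delta^K(1+|y|)^Ch_0(y)$. To see this, expand the shifted derivatives of $h_0$ about $y$. All terms of order less than $K$ in $\delta$ cancel, because $\Phi B_1e^{-a_1x}-B_2e^{-a_2x}=O(x^K)$. The remaining terms are bounded by (C1) and (A.1).

Let $h_1$ be the density proportional to the function that equals $\Phi(\delta D)h_0$ on $I$ and $h_0$ elsewhere. It is symmetric and $h_1/h_0\to1$ uniformly, so $h_1\in\mathcal H$ for small $\delta$. It is within $O(\delta^{2K})$ of $\Phi(\delta D)h_0$ in $L^1$.

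By (A.4) and fact 2, the densities $f_1*h_1$ and $f_2*h_0$ are within $O(\delta^{2K})$ in $L^1$ of $g_k^**(\rho_11_I)$ and $g_k^**(\rho_21_I)$. Hence
$$H(f_1*h_1,f_2*h_0)\le C\delta^K+\Big\{\int_I\frac{(\rho_1-\rho_2)^2}{\rho_2}\Big\}^{1/2}\le C\delta^K.$$
Take $\delta$ to be a small multiple of $n^{-1/(2K)}$. □

**Proof of Theorems 3.2 and 3.3.** At the true $(\tau,g)$, the contrast (3.2) is at most $\zeta_n$. Hence $\|\Im(\psi_Y\overline{\psi_{\hat\tau,\hat g}})\|\le2\zeta_n$. By (A.3) and (3.4),
$$c|\hat\tau-\tau|^{4k+1}\le4\zeta_n,$$
which gives both upper bounds.

The lower bounds follow from Lemmas 4.1 and 4.2. For even $k\ge10$, apply part (c) with $k-1$ and use $\mathcal G_{m,k-1}\subset\mathcal G_{m,k}$. The case $k=0$, and the case $k=1$ of Theorem 3.3, follow from Theorem 3.1. □

## Appendix B: Construction of the matchings

We prove Lemma 4.2. For a polynomial $P$ of degree at most $2k$, put
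$$\mathcal B[P](x)=\sum_{j=0}^{2k}P^{(j)}(0)x^{2k-j}.$$
Then $\deg P\le r$ if and only if $\mathcal B[P]=O(x^{2k-r})$. For any power series $\phi$,
$$\mathcal B[\phi(D)P]\equiv\phi\,\mathcal B[P]\pmod{x^{2k+1}}. \tag{B.1}$$
With $A_i=\mathcal B[P_i]$, formula (4.1) becomes
$$\mathcal A_i(x)=A_i(x)-x^{2k+1}\int_0^{a_i}P_i(z)e^{-xz}dz. \tag{B.2}$$

### B.1 Proof of part (a)

Start from $P_1=z^{2k}+1$, $P_2=z^{2k}+2$ and $a_1=a_2=\delta=0$. Then $\mathcal A_i=A_i$, and $A_1,A_2$ are even, coprime and of degree $2k$. All odd $\kappa_j$ vanish.

Varying the odd coefficients of $P_i$ adds to $A_i$ an arbitrary odd polynomial $O_i$ of degree less than $2k$. The differential of $(\kappa_1,\kappa_3,\ldots,\kappa_{4k-1})$ is
$$(O_1,O_2)\mapsto O_2/A_2-O_1/A_1\pmod{x^{4k}}.$$
If this vanishes, then $O_2A_1=O_1A_2$, since both sides have degree less than $4k$. Coprimality gives $O_1=O_2=0$. So the differential is a bijection between spaces of dimension $2k$.

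The implicit function theorem solves (4.3) for all small $(a_2,\delta)$, and the $P_i$ remain positive. Fix a small $a_2>0$. □

### B.2 The equations for squares

Let $P_i=p_i^2$, where $p_i$ has degree $k$ and is even or odd according to the parity of $k$. Let $a_i>0$. Put
$$M_i(x)=\int_0^{a_i}p_i^2(z)\cosh(xz)dz,\qquad\phi=M_2/M_1.$$
The $A_i$ are even. By (B.2), the odd part of $\log(\mathcal A_2/\mathcal A_1)$ is
$$x^{2k+1}(M_1/A_1-M_2/A_2)+O(x^{4k+2}).$$

Let $K=2k+1+\ell$, with $\ell\le2k$ even. We split (4.3) into the *low equations*, $j<2k$, and the *high equations*, $2k<j<K$. At $\delta=0$ the low equations hold automatically. The high equations are equivalent, through an invertible triangular transformation, to
$$\phi A_1-A_2=O(x^\ell). \tag{B.3}$$

Now vary $p_i$ in a direction $q_i$ of the opposite parity, with $\deg q_i<k$. The differential of the low equations is twice
$$\mathcal L(q_1,q_2)=\frac{\mathcal B[p_2q_2]}{A_2}-\frac{\mathcal B[p_1q_1]}{A_1}\pmod{x^{2k}}.$$
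It takes values in the $k$-dimensional space of odd polynomials of degree less than $2k$. By (B.1),
$$\mathcal L(0,p_2')=x/2,\qquad\mathcal L(p_1',p_2')=0.$$

Variations of $a_i$, and variations of $p_i$ that preserve parity, do not affect the low equations at $\delta=0$. The differential of the whole system is therefore block triangular. By the implicit function theorem, a $K$-matching by squares exists if we find a point with $a_1\ne a_2$ at which

**(i)** (B.3) holds, and its differential under parity-preserving variations is onto;

**(ii)** $\mathcal L$ is onto.

### B.3 Proof of part (b)

Let $\ell=2\lfloor k/2\rfloor$, and suppose first that $k\ge3$. Start from $p_i=z^k+b_iz^{k-\ell}$ with $b_1=1$ and $b_2=2$. Write $a_1=a$ and $a_2=ra$.

After cancelling the factor $a^{2(k-\ell)+1}$ from $M_1$ and $M_2$, the coefficients of $\phi$ are smooth at $a=0$. There $\phi$ is the constant $4r^{2(k-\ell)+1}$. Choose $r<1$ to make this constant one. Then (B.3) holds at $a=0$. Its Jacobian with respect to $r$ and the coefficients of $z^{k-j}$ in $p_2$, for even $2\le j\le\ell-2$, is triangular and invertible. So (i) holds at a nearby point for each small $a>0$.

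At the starting polynomials, for odd $3\le j\le k$, the series $\mathcal B[z^{k-j}p_i]/A_i$ is proportional modulo $x^{2k}$ to
$$x^j+b_ir_jx^{\ell+j},\qquad r_j=\frac{(2k-\ell-j)!}{(2k-j)!}-\frac{2(2k-\ell)!}{(2k)!}.$$
We have $r_j>0$, because
$$\prod_{s=0}^{j-1}\frac{2k-s}{2k-\ell-s}\ge(3/2)^3>2.$$
Since $b_1\ne b_2$, the range of $\mathcal L$ contains $x^j$ and $x^{\ell+j}$. It also contains $x$. For odd $k$ this proves (ii), which persists at nearby points, and the proof is complete.

*Even $k$.* We have used $k-1$ directions, namely $(0,p_2')$, $(z^{k-j},0)$ and $(0,z^{k-j})$. Their images span all the odd monomials of degree less than $2k$ except $x^{k+1}$. Use these directions to solve every low equation other than $\kappa_{k+1}=0$. The correction is smooth in the remaining parameters and vanishes at $\delta=0$.

After this substitution, $\kappa_{k+1}/\delta$ is smooth. Its value at $\delta=0$ is the unique number $\Omega=\Omega(p_1,p_2)$ for which
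$$\{\log(A_2/A_1)\}'-\Omega x^{k+1}$$
lies, modulo $x^{2k}$, in the span of the images of those $k-1$ directions. It now suffices to solve (B.3) together with $\Omega=0$, with a differential that is onto.

Let $k\ge4$. Add $\theta z^{k-2}$ to both starting polynomials, which preserves (B.3) at $a=0$. With $\alpha=k!/(2k)!$, direct expansion gives
$$\log\frac{A_2}{A_1}=2\alpha x^k\{1+\beta_-\theta x^2+O(x^4)\},\qquad\frac{\mathcal B[zp_i]}{A_i}=(k+1)\alpha x^{k-1}\{1+\beta_+\theta x^2+O(x^4)\},$$
where
$$\beta_\pm=\frac1{k(k\pm1)}-\frac1{k(2k-1)}.$$
At $\theta=0$, the only monomials of degree less than $2k$ in $\{\log(A_2/A_1)\}'$ are $x^{k-1}$ and $x^{2k-1}$. These are removed by the directions $(z,0)$ and $(0,z)$ alone, so $\Omega=0$. Comparing the coefficients of $x^{k-1}$ and $x^{k+1}$ gives
$$\partial_\theta\Omega\big|_{\theta=0}=2\alpha\{(k+2)\beta_--k\beta_+\}>0.$$
The enlarged system thus has an invertible Jacobian at $a=0$. Solve it for one small $a>0$, and then, with $a$ fixed, for small $\delta$.

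Finally let $k=2$. For $p_i=z^2+b_i$ we have
$$\log(A_i/24)=b_ix^2/6+b_i^2x^4/36+O(x^6),$$
so $\Omega=(b_2^2-b_1^2)/9$. Equation (B.3) reads $\int_0^{a_1}p_1^2=\int_0^{a_2}p_2^2$. Take $b_1=1$, $b_2=-1$ and $a_2=1/2$. Then (B.3) determines $a_1<a_2$, and the Jacobian with respect to $(b_2,a_1)$ is invertible. □

### B.4 Proof of part (c)

Let $k\ge9$ be odd. Put $d=k-3$ and $\ell=2k-4$. By (B.1), equation (B.3) says that
$$E=\phi(D)p_1^2-p_2^2\quad\text{has degree at most }4. \tag{B.4}$$
We take $p_i=w_i+\xi u_i$ with $\xi>0$ small, where
$$w_i=z^3+b_iz,\qquad u_i=z^k+\sum_{j=2,4,\ldots,d}u_{i,j}z^{k-j},\qquad u_{1,d}=0.$$
Define $a_i>0$ by $\int_0^{a_i}p_i^2=1$. Then $\phi=1+\nu x^2+\cdots$ for some number $\nu$. Near any point with $\xi=0$ and $b_i\ge0$, the $a_i$ and the coefficients of $\phi$ are smooth in all parameters. Below, $O(z^r)$ refers to expansions at $z=\infty$.

*Step 1: the limiting system.* Write $E=E_0+2\xi E_1+\xi^2E_2$, where
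$$E_0=\phi(D)w_1^2-w_2^2,\quad E_1=\phi(D)(w_1u_1)-w_2u_2,\quad E_2=\phi(D)u_1^2-u_2^2.$$
The leading terms cancel in each. So for $\xi>0$, (B.4) is equivalent to the $d$ equations
$$[z^{2k-j}]E_2=0,\qquad[z^{k+3-j}](2E_1+\xi E_2)=0,\qquad j=2,4,\ldots,d. \tag{B.5}$$

We first solve (B.5) at $\xi=0$, where $\phi$ depends only on $(b_1,b_2)$. Define
$$Tf=\frac{\phi(D)(w_1f)}{w_2},\qquad Q(f,\tilde f)=\phi(D)(f\tilde f)-(Tf)(T\tilde f).$$
The second set of equations says $u_2=Tu_1+O(z)$, which determines the $u_{2,j}$ successively. The first set then says $Q(u_1,u_1)=O(z^{k+1})$. Since
$$Tz^r=z^r+\{\nu(r+3)(r+2)+b_1-b_2\}z^{r-2}+O(z^{r-4}),$$
we obtain
$$Q(z^k,z^{k-j})=2\{\nu(d^2-15-dj)-(b_1-b_2)\}z^{2k-j-2}+O(z^{2k-j-4}). \tag{B.6}$$

*Step 2: proof of (i).* By (B.6) with $j=0$, the coefficient of $z^{2k-2}$ in $Q(u_1,u_1)$ vanishes exactly when
$$b_1-b_2=(d^2-15)\nu. \tag{B.7}$$
Define $a(b)$ and $V(b)$ by
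$$\int_0^{a(b)}(z^3+bz)^2dz=1,\qquad V(b)=\int_0^{a(b)}z^2(z^3+bz)^2dz.$$
Then $\nu=\{V(b_2)-V(b_1)\}/2$. So (B.7) says $G(b_1)=G(b_2)$, where
$$G(b)=b+\tfrac12(d^2-15)V(b).$$

At $b=0$ we have $a^7=7$ and $a'=-2/(5a)$, so $V'(0)=a^7(2/7-2/5)=-4/5$. Since $d\ge6$, this gives $G'(0)<0$. Also $G(b)\to\infty$ as $b\to\infty$. Hence (B.7) has a solution with $b_2=0$ and $b_1>0$. At this solution $\nu>0$, and $a_1<a_2$ because $w_1>w_2>0$ on $(0,\infty)$.

Formula (B.6) now becomes
$$Q(z^k,z^{k-j})=-2\nu dj\,z^{2k-j-2}+O(z^{2k-j-4}). \tag{B.8}$$
For $j=2,4,\ldots,d-2$, the coefficient of $z^{2k-j-2}$ in $Q(u_1,u_1)$ is $-4\nu dj\,u_{1,j}$ plus terms involving only earlier coefficients. These equations determine $u_1$.

This successive elimination, with $G'(0)\ne0$, shows that the Jacobian of (B.5) with respect to the $d$ unknowns $b_2,u_{1,j},u_{2,j}$ is invertible. The solution therefore continues to small $\xi>0$, with invertible Jacobian. The one remaining coefficient in (B.4) is $[z^{2k}]E=\xi^2\{\phi(0)-1\}$. It stays zero under the variations just used, and its derivative is nonzero when $a_2$ alone is varied. This proves (i) for all small $\xi>0$.

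*Step 3: proof of (ii).* The domain of $\mathcal L$ has dimension $k+1$. We must show that, for small $\xi$, its kernel is spanned by $(p_1',p_2')$. Suppose that this fails along a sequence $\xi\to0$. Since $[z^2]p_1'=3$, there is then a nonzero kernel element with $[z^2]q_1=0$. Write
$$q_i=e_i+\xi s_i,\qquad e_i=q_i(0),\qquad s_i=\sum_{j\text{ odd}}s_{i,j}z^{k-j}.$$
Thus $z^4$ divides $s_1$ and $z^2$ divides $s_2$. Normalize the coefficient vector of $(e_1,e_2,s_1,s_2)$ to have length one, and pass to a convergent subsequence.

Put $\Psi=\phi-A_2/A_1$ and $R=\Psi(D)(p_1q_1)$. By (B.1), the kernel equation is $\phi(D)(p_1q_1)-p_2q_2=R$. Moreover,
$$\mathcal B[R]\equiv\mathcal B[E]\frac{\mathcal B[p_1q_1]}{A_1}\equiv\mathcal B[E]\frac{\mathcal B[u_1s_1]}{\mathcal B[u_1^2]}\pmod{x^{2k+1}}. \tag{B.9}$$
The second congruence holds because $\mathcal B[E]=O(x^{2k-4})$ and the two ratios agree modulo $x^5$. So $R$ has degree at most 3 and converges.

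The kernel equation can be written as $F_0+\xi F_1+\xi^2F_2=0$, where
$$F_0=e_1\phi(D)w_1-e_2w_2-R,$$
$$F_1=\phi(D)(w_1s_1+e_1u_1)-w_2s_2-e_2u_2,\qquad F_2=\phi(D)(u_1s_1)-u_2s_2.$$
These are odd polynomials with $\deg F_0\le3$ and $\deg F_1\le k+2$. Hence $[z^{2k-1}]F_2=0$, that is, $s_{1,1}=s_{2,1}$. It follows that $\deg F_1\le k$, and therefore $\deg F_2\le k$. In the limit $\xi\to0$ we obtain
$$F_0=0,\qquad\deg F_1\le3,\qquad\deg F_2\le k.$$

From now on all quantities denote their limits. The bound on $F_1$ gives
$$s_2=Ts_1+\frac{e_1\phi(D)u_1-e_2u_2}{w_2}+O(1). \tag{B.10}$$
Substituting this and $u_2=Tu_1+O(z)$ into $F_2$ gives
$$Q(u_1,s_1)=\frac{u_2\{e_1\phi(D)u_1-e_2u_2\}}{w_2}+O(z^k). \tag{B.11}$$
Also, by (B.7), $[z^4]E=30\nu+2b_1=2\nu d^2$.

By (B.8), the coefficient of $z^{2k-3}$ in (B.11) gives
$$e_1-e_2=-2\nu d\,s_{1,1}.$$
By (B.9), the coefficient of $z^3$ in $F_0=0$ gives
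$$e_1-e_2=4\nu d^2s_{1,1}/k.$$
Hence $s_{1,1}=0$ and $e_1=e_2$.

Next, $[z^{2k-2}]E_2=0$ gives $u_{2,2}-u_{1,2}=\nu k(2k-1)$, and so $[z^{k-2}]\{\phi(D)u_1-u_2\}=-\nu k^2$. The coefficient of $z^{2k-5}$ in (B.11) then gives $6d\,s_{1,3}=k^2e_1$. Using (B.9) again, the coefficient of $z$ in $F_0=0$ gives
$$0=e_1(6\nu+b_1)-\frac{48\nu d^2s_{1,3}}{2k(2k-1)(2k-2)}=e_1\nu\left\{d^2-9-\frac{2dk}{(2k-1)(k-1)}\right\}.$$
The last fraction is less than 2, whereas $d^2-9\ge27$. Thus $e_1=e_2=0$.

Now (B.11) reads $Q(u_1,s_1)=O(z^k)$. If $s_1\ne0$, then $4\le\deg s_1<k$, and (B.8) shows that $Q(u_1,s_1)$ has degree $k+\deg s_1-2>k$. So $s_1=0$. Then (B.10) gives $s_2=O(1)$, and hence $s_2=0$. This contradicts the normalization, and proves (ii).

Conditions (i) and (ii) therefore hold for some $\xi>0$ with $a_1\ne a_2$. This gives a $(4k-3)$-matching by squares. □
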